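# Characterising Bayes Consistency of the Baire-Distance Support Vector Machine for Multi-Channel Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Necessary and sufficient conditions are given for the Baire-distance Support Vector Machine (SVM), with or without offset, to reach the Bayes risk for every law of the labels. The input distribution over a finite alphabet is arbitrary. The base $\epsilon$, the order of the channels and the penalty constant are fixed, and the number $n$ of channels tends to infinity with the sample size $N$ at any rate. For stationary ergodic data of entropy rate $H>0$, consistency requires $N$ to be exponential in $n$ unless $\epsilon=e^{-H}$. At this one base, the SVM without offset is consistent whenever $n/\log N\to\infty$ and the excess entropy is finite, although it fits almost all noisy labels. For independent channels with letter probabilities bounded away from zero, a permutation achieves the same whenever $\log(1/\epsilon)$ lies strictly between the lower and upper limits of the channel entropies.

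## Keywords

**Ultrametrics, Baire Distance, Support Vector Machine, Consistency, Benign Overfitting, Entropy**

## 1. Introduction

The Baire distance compares two words by the length $\ell$ of their common prefix, and it yields a hierarchical clustering in linear time [1]. Bradley and Braun [2] let it depend on a base $\epsilon$ and on a permutation of the channels. They argued for small $\epsilon$, and used the reciprocal distance $\epsilon^{-\ell}$ as the kernel of an SVM [3]. Their evidence that this leads to good classification is one experiment. The question behind their work is for which data, bases and permutations such a machine learns the optimal classifier.

The usual theory of regularised SVMs [4] does not settle this, because the machine turns out to reproduce the label of every training word which occurs only once. The problem is therefore one of benign overfitting. For linear regression with independent sub-Gaussian principal components, nearly matching risk bounds are known [5]. For kernel interpolation in fixed dimension there are inconsistency theorems [6], and sufficient conditions for specially designed kernels [7].

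Closest to our setting is the vote with weights $\|x-X_i\|^{-\alpha}$. For inputs with a density on $\mathbb R^d$ it is consistent if $\alpha=d$ [8], and in general not otherwise [9]. Certain kernel machines turn into such a vote when a depth parameter tends to infinity at fixed sample size [10]. The idea of matching the singularity of a kernel to a dimension comes from these works. For finitely many channels, however, the coefficients of the SVM interact, and this can change the answer.

In this paper we characterise consistency of the Baire-distance SVM for every input distribution over a finite alphabet, every fixed base and order of channels, and every growth $n=n(N)\to\infty$ (Theorem 2.10). Every fixed penalty constant is covered. We know of no earlier necessary and sufficient criterion for an interpolating kernel machine which makes no assumption on the input distribution.

Two applications concern the choice of the Baire distance. The first is to stationary ergodic data with entropy rate $H>0$ (Theorem 3.4). A base below $e^{-H}$ succeeds only if a typical test word already occurs many times in the sample. A base above $e^{-H}$ needs $N\epsilon^n\to\infty$. At $\epsilon=e^{-H}$, with finite excess entropy and without offset, the exponential requirement disappears. The second is to independent channels with letter probabilities bounded below (Theorem 3.7). A given base in the interior of the limiting entropy range can be made consistent by a permutation which balances the entropies.

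The proofs view the dendrogram as an electrical network. The potential theory of ultrametric matrices is classical [11], as is classification by harmonic functions [12]. Coincidence of SVMs with interpolants is known in high-dimensional random models [13]. Our main tool is a pair of distribution-free estimates for harmonic measure (Lemma 2.7), which use exchangeability in the manner of Stone [14].

## 2. The Baire-Distance SVM for Multi-Channel Data

We first solve the SVM in closed form as a weighted vote. Estimates for its weights then lead to the criterion.

### 2.1. Baire Distance Kernel

Let $A$ be an alphabet of $q\ge2$ letters. A data point is a sequence $x\in A^{\mathbb N}$ with one letter per channel, of which the first $n$ are observed. A fixed permutation of the channels is absorbed into the distribution $\mu$ of the data. We write $x|k$ for the prefix of length $k$, identify a word with the set of sequences beginning with it, and put $\mu_k(x)=\mu(x|k)$.

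Fix $\epsilon\in(0,1)$ and put $\kappa=1/(1-\epsilon)$. Let $\ell(x,x')\le n$ be the length of the longest common prefix of $x|n$ and $x'|n$. The Baire distance kernel of [2] is

$$K(x,x')=\epsilon^{-\ell(x,x')}=\sum_{k=0}^{\ell(x,x')}r_k,\qquad r_0=1,\quad r_k=\epsilon^{-k}/\kappa\quad(k\ge1).\tag{1}$$

Let $(X,Y),(X_1,Y_1),\dots,(X_N,Y_N)$ be independent and identically distributed, with $X\sim\mu$, $Y\in\{\pm1\}$ and $m(x)=\mathbb E[Y\mid X=x]$.

**Definition 2.1.** *The* SVM with offset *is the function $f^1=g+\beta$ which minimises*

$$\tfrac12\|g\|_K^2+C\sum_{i=1}^N\bigl(1-Y_i(g(X_i)+\beta)\bigr)_+\tag{2}$$

*over $\beta\in\mathbb R$ and $g$ in the Hilbert space of $K$. The* plain SVM *$f^0$ is the minimiser with $\beta=0$. A machine predicts $+1$ where its function is positive, and $-1$ elsewhere. It is* consistent *for $\mu$ if its error probability tends to the Bayes risk for every measurable $m:A^{\mathbb N}\to[-1,1]$.*

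The excess over the Bayes risk is the expectation of $|m(X)|$ over the event that the prediction differs from $\operatorname{sign}m(X)$. Throughout the paper we assume

$$n=n(N)\to\infty,\qquad C\ge2\kappa\epsilon^n .\tag{3}$$

Every fixed $C>0$ satisfies this for large $N$. Limits of random variables are in probability unless stated otherwise. A limit holds *on* an event if the probability that the event occurs together with any given violation tends to zero. Boundedness in probability on an event is understood likewise.

The criterion is expressed by the potentials

$$U_l(x)=\sum_{k=0}^l\epsilon^{-k}\mu_k(x),\qquad U=\lim_{l\to\infty}U_l,\qquad V_l=N\epsilon^lU_l(X),$$

and the levels $L_t=\max\{k\le n: N\mu_k(X)\ge t\}$ for $0<t\le1$.

**Definition 2.2.** *We consider the following conditions as $N\to\infty$.*

- (C1) $|\log(N\mu_n(X))|\to\infty$.
- (C2) $V_n\to\infty$.
- (C3) $V_{L_t}\to\infty$ *for every* $t\in(0,1]$.
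- (C4) $N\epsilon^n\to\infty$, *or* $U(X)=\infty$ *almost surely.*

To interpret them, let $N_k$ be the number of $i$ with $\ell(X,X_i)\ge k$. Call $X$ *new* if $N_n=0$. Put

$$\chi=\epsilon^nK,\qquad Q=\sum_i\chi(X,X_i),\qquad \Lambda=\max_i\ell(X,X_i),\qquad M=\epsilon^{n-\Lambda}.$$

Thus $M\le1$ is the largest term of $Q$.

**Lemma 2.3.**

(a) (C1) *holds if and only if $\mathbb P(1\le N_n\le R)\to0$ for every $R$. In that case $M\to0$ on the event that $X$ is new.*

(b) (C2) *is equivalent to $Q\to\infty$, and* (C3) *is equivalent to $Q/M\to\infty$.*

(c) (C2) *implies* (C3) *and* (C4).

*Proof.* (a) Given $X$, the variable $N_n$ is binomial with mean $N\mu_n(X)$. This gives the equivalence, and shows that under (C1) we have $N\mu_n(X)\to0$ on the event that $X$ is new. For fixed $J$, summing over words gives $\mathbb P(\mu_n(X)<\eta\mu_{n-J}(X))\le\eta q^J$. Hence

$$\mathbb P(X\text{ new},\,N_{n-J}\ge1)\le\mathbb P(X\text{ new},\,N\mu_n(X)>\eta^2)+\eta q^J+\eta .$$

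The left side therefore tends to zero, and $N_{n-J}=0$ implies $M\le\epsilon^J$.

(b) For $l\le n$ put

$$Z_l=\sum_i\epsilon^{(l-\ell(X,X_i))_+},\qquad z_l=\mathbb E[Z_l\mid X]=N\epsilon^l\sum_{k\le l}r_k\mu_k(X).\tag{4}$$

Both are non-increasing in $l$. We have $V_l/\kappa\le z_l\le V_l$ and $\operatorname{Var}(Z_l\mid X)\le z_l$. By the inequalities of Markov and Chebyshev, for a level $l$ depending only on $X$ and $N$, we have $Z_l\to\infty$ if and only if $V_l\to\infty$. In that case $Z_l/z_l\to1$. Since $Z_n=Q$, the first assertion follows.

Next, $Z_\Lambda=Q/M$, and

$$\mathbb P(\Lambda>L_t\mid X)\le t,\qquad\mathbb P(\Lambda\ge L_t\mid X)\ge1-e^{-t}.\tag{5}$$

The first inequality shows that (C3) implies $Z_\Lambda\to\infty$. Conversely, if $V_{L_t}\le R$, then the second inequality and Markov's inequality give $Z_\Lambda\le2R/(1-e^{-t})$ with conditional probability at least $(1-e^{-t})/2$.

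(c) Use $Q/M\ge Q$ and $V_n\le N\epsilon^nU(X)$. □

### 2.2. Solving the SVM on the Dendrogram

Consider the tree of all words of length at most $n$. Add a vertex $o$ as the parent of the empty word, and write $w^-$ for the parent of $w$. Give the edge $\{w^-,w\}$ the resistance $r_{|w|}$. Harmonic functions and the random walk refer to this network. We use their elementary properties as presented in [15, Chapter 2].

For a leaf $v\in A^n$, let $s_v$ be the sum of the training labels at $v$. Call $v$ *decided* if $s_v\ne0$, and then put $y_v=\operatorname{sign}s_v$. Let $D$ be the set of decided leaves.

**Lemma 2.4.** *The plain SVM is given on the leaves by the function $u$ which equals $y_v$ on $D$, vanishes at $o$, and is harmonic elsewhere. For the SVM with offset, $u$ is instead harmonic at $o$.*

With offset, the minimiser can fail to be unique only if the $y_v$ do not take both signs. We then choose the constant solution given by the lemma, with $u=0$ if $D=\varnothing$.

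*Proof.* By (1), $K$ has a feature map with coordinate $\sqrt{r_{|w|}}$ at each prefix $w$ of $x|n$, and zero elsewhere. Write the weight of the feature $w$ as $(u(w)-u(w^-))/\sqrt{r_{|w|}}$, with $u(o)=\beta$. Then (2) becomes

$$\tfrac12\mathcal E(u)+C\sum_v\lambda_v(u(v)),\qquad\mathcal E(u)=\sum_w\frac{(u(w)-u(w^-))^2}{r_{|w|}},$$

where $\lambda_v$ is the total hinge loss at the leaf $v$. This loss is convex. Its slope is $-s_v$ on $[-1,1]$, non-positive to the left and non-negative to the right of this interval.

Let $u$ be as in the statement. The maximum principle gives $|u|\le1$, so $u(v)$ minimises $\lambda_v$ for $v\notin D$. For $v\in D$, the current $j_v=(u(v)-u(v^-))/r_n$ satisfies $0\le y_vj_v\le2/r_n\le C$ by (3). Hence $-j_v$ is a subgradient of $C\lambda_v$ at $y_v$. For any admissible perturbation $\zeta$, harmonicity gives

$$\tfrac12\mathcal E(u+\zeta)=\tfrac12\mathcal E(u)+\sum_{v\in D}j_v\zeta(v)+\tfrac12\mathcal E(\zeta).$$

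So the objective increases by at least $\frac12\mathcal E(\zeta)$. Finally, a constant $\zeta\ne0$ increases the loss if both signs occur. □

**Remark 2.5.** Only the occupied part of the tree carries current. One upward and one downward pass therefore train the machine in $O(Nn)$ arithmetic operations. Every word which occurs once is fitted exactly. In particular, the training error tends to zero whenever $N\mu_n(X)\to0$, however noisy the labels are.

Start the random walk at $X|n$ and stop it on $D\cup\{o\}$. Let $p_v$ be the probability of stopping at $v\in D$, and put $p=\sum_vp_v$ and $h=1-p$. By Lemma 2.4,

$$f^0(X)=\sum_{v\in D}p_vy_v,\qquad f^1(X)=f^0(X)+\beta h,\qquad\beta=\sum_{v\in D}\pi_vy_v,\tag{6}$$

where $\pi$ is the hitting distribution of $D$ for the unstopped walk from $o$.

### 2.3. Estimating the Weights

**Lemma 2.6.** *Let $X$ be new. Then:*

(a) $p_v\le\chi(X,v)$ *for all* $v\in D$.

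(b) *If there are decided leaves $v$ with $\ell(X,v)=\Lambda$, their total weight is at least $M/\kappa$.*

(c) $h\ge e^{-\kappa Q}$.

*Proof.* (a) The unstopped walk reaches $v$ before $o$ with probability $\epsilon^{-\ell(X,v)}/\epsilon^{-n}$. This is the ratio of the resistances from $o$ to the branching point and from $o$ to $v$.

(b) The walk surely reaches $w=X|\Lambda$. From there, the unstopped walk hits a given leaf below $w$ before $w^-$ with probability $r_\Lambda/(r_\Lambda+\epsilon^{-n}-\epsilon^{-\Lambda})\ge M/\kappa$. Every decided leaf $v$ below $w$ has $\ell(X,v)=\Lambda$.

(c) View $h$ as a function of the starting vertex, and put $X|(-1)=o$. Below $X|k$ we have $h\le h(X|k)$. Each decided leaf there thus draws a current of at most $h(X|k)/r_n$. By Ohm's law,

$$h(X|(k-1))\le h(X|k)\,(1+r_kN_k/r_n).$$

Multiply over $0\le k\le n$, and use $h(o)=1$ and $\sum_kr_kN_k/r_n=\kappa Q$. □

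There is no pointwise converse to (a), since training points can screen one another. The next lemma controls this effect for a random test point. For $-1\le k<n$, let $h_k$ be the probability that the walk visits $X|k$ before $D$, and put

$$Q_k=\epsilon^n\sum_{j=k+1}^nr_jN_j .$$

Thus $h_{-1}=h$ and $Q_{-1}=Q$.

**Lemma 2.7.** *The following hold for all $\mu$, $m$ and $N$.*

(a) *For every fixed set $G$ of leaves,* $\ \mathbb E\bigl[\mathbf 1_{\{X\text{ new}\}}\sum_{v\in G\cap D}p_v\bigr]\le\kappa\mu(G)$.

(b) *Let $0<\delta<1$ and $-1\le k<n$. Outside an event of probability at most $\delta$, a new $X$ satisfies*

$$h_k<\delta\qquad\text{or}\qquad1-h_k\ge\delta(\delta Q_k-M).\tag{7}$$

*Proof.* Adjoin $(X,Y)$ to the sample with index $0$. Let $D^+$ be the set of decided leaves of this exchangeable sample. Call $i$ *single* if no other index has the leaf $v_i=X_i|n$. A superscript $(i)$ denotes a quantity computed at $X_i$ from the other $N$ points. For single $i$, their decided set is $D^+\setminus\{v_i\}$.

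(a) For $v\in D^+$, let $r_nc(v,v')$ be the probability that the walk from $v$ makes its first return to $D^+\cup\{o\}$ at $v'$. By reversibility, $c$ is symmetric on $D^+$. The sum $c(v)=\sum_{v'\ne v}c(v,v')$ is the effective conductance from $v$ to the rest of $D^+\cup\{o\}$. Comparison with the path to $o$ and with the edge at $v$ gives $\epsilon^n\le c(v)\le\kappa\epsilon^n$.

Decomposing the walk into excursions from $v_i$ gives $p_v^{(i)}=c(v_i,v)/c(v_i)$ for single $i$. Hence

$$\sum_{i\text{ single},\ v_i\ne v}p_v^{(i)}\le\epsilon^{-n}c(v)\le\kappa .$$

Sum over $v\in G\cap D^+$, a set of expected size at most $(N+1)\mu(G)$. Exchangeability gives the assertion.

(b) Let $S$ be the set of single $i$ with $h_k^{(i)}\ge\delta$. Below each vertex $w$ of level $k$, let $\varphi$ be the function which is $1$ at $w$, zero on $D^+$ and harmonic elsewhere. The current into $v\in D^+$ is $\varphi(v^-)/r_n$.

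For single $i$, the excursion decomposition shows that $h_k^{(i)}$ is the current into $v_i$ divided by the effective conductance from $v_i$ to $(D^+\setminus\{v_i\})\cup\{w\}$. This conductance is at least $\epsilon^n$. So every $v_i$ with $i\in S$ draws a current of at least $\delta\epsilon^n$.

Now fix $i\in S$ and release the boundary condition at $v_i$. This increases $\varphi$, and hence the currents into all other leaves. The new value at $v_i$ is $h_k^{(i)}$. Let $B_j(i)$ be the set of indices, including $i$, whose words begin with $X_i|j$. Adding the potential drops from $w$ to $v_i$ gives

$$1-h_k^{(i)}\ge\delta\epsilon^n\sum_{j>k}r_j\bigl(|S\cap B_j(i)|-1\bigr).\tag{8}$$

Call a set $B=B_j(i)$ *thin* if $|S\cap B|<\delta|B|$. Any two sets of this form are nested or disjoint, so the maximal thin sets are disjoint. Therefore at most $\delta(N+1)$ members of $S$ lie in a thin set. By exchangeability, the index $0$ is one of them with probability at most $\delta$.

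If $0\in S$ lies in no thin set, then $|S\cap B_j(0)|-1\ge\delta N_j-\mathbf 1_{\{N_j\ge1\}}$. Insert this into (8), and use $\epsilon^n\sum_{j\le\Lambda}r_j=M$. □

Taking $k=-1$ and using Lemma 2.3(b) yields:

**Corollary 2.8.** *On the event that $X$ is new,* (C3) *implies that $\min(1,Q)/p$ is bounded in probability, and* (C2) *implies $h\to0$.*

The weights depend on the labels only through ties. To handle this dependence, let $\mathcal F$ be generated by $X$, the words $X_i|n$ and the numbers $|s_v|$. All $p_v$ are $\mathcal F$-measurable. For a word $w$ of positive measure, let $m_w$ be the mean of $m$ over $w$.

**Lemma 2.9.** *Given $\mathcal F$, the $y_v$ with $v\in D$ are independent. Their means $\bar y_v$ have the sign of $m_v$, and $|m_v|\le|\bar y_v|\le|s_v||m_v|$. If $X$ is new, then $\operatorname{Var}(f^0(X)\mid\mathcal F)\le Mp$.*

*Proof.* Given the observed words, the labels are independent, with mean $m_v$ at the leaf $v$. The odds of $s_v=s$ against $s_v=-s$ are $((1+m_v)/(1-m_v))^s$. Thus $\bar y_v=\tanh(|s_v|\operatorname{artanh}m_v)$, with the obvious meaning for $m_v=\pm1$. The bounds follow since $\tanh$ is increasing and concave on $[0,\infty)$. The variance is at most $\sum p_v^2\le Mp$ by Lemma 2.6(a). □

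### 2.4. The Consistency Criterion

**Theorem 2.10.** *Let $\mu$ be any probability distribution on $A^{\mathbb N}$, let $\epsilon\in(0,1)$, and assume* (3).

1. *The SVM with offset is consistent for $\mu$ if and only if* (C1) *and* (C2) *hold.*
2. *The plain SVM is consistent for $\mu$ if and only if* (C1), (C3) *and* (C4) *hold.*

*In particular, consistency with offset implies consistency of the plain SVM.*

*Proof of sufficiency.* By Lemma 2.3(c), we may assume (C1), (C3) and (C4) in both cases. Fix $m$, a number $a>0$ and an integer $j$. Put

$$\Gamma=\{x:\ m_{x|k}\le a\text{ for some }k\ge j\}.$$

By martingale convergence, almost every $x$ with $m(x)>a$ lies outside $\Gamma$ once $j$ is large. By symmetry of the two classes, it suffices to show that $\mathbb P(X\notin\Gamma,\ f(X)\le0)\to0$ for the machine $f$ in question. We take $n\ge j$.

On the event that $X$ is not new, (C1) gives $N_n\to\infty$. If moreover $X\notin\Gamma$, the labels at its leaf have mean greater than $a$. Their majority is then positive except with probability $o(1)$, and $f(X)=1$.

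It remains to treat the event $E$ that $X$ is new and lies outside $\Gamma$. Call a leaf *bad* if $m_v\le a$. Bad leaves are contained in $\Gamma$. Let $p'$ be their total weight. We claim that

$$p'/\min(1,Q)\to0\quad\text{on }E.\tag{9}$$

Put $\rho_k(x)=\mu(\Gamma\cap x|k)/\mu_k(x)$. By martingale convergence, $\rho_k\to0$ almost everywhere outside $\Gamma$.

*Large $Q$.* Given $\eta\in(0,1)$, fix $k\ge0$ with $\mathbb P(X\notin\Gamma,\ \rho_k(X)>\eta^2)\le\eta$. Let $G$ be the set of bad leaves on which $\rho_k\le\eta^2$, so that $\mu(G)\le\eta^2$. A walk which does not visit $X|k$ stops below it. Hence $\rho_k(X)\le\eta^2$ implies

$$p'\le h_k+\sum_{v\in G\cap D}p_v .$$

By Lemma 2.7(a), the probability that $X$ is new and the last sum exceeds $\eta$ is at most $\kappa\eta$. By Lemma 2.7(b), outside probability $\eta$ a new $X$ has $h_k<\eta$ or $Q_k\le2/\eta^2$.

The ratio $Q/Q_k$ is bounded in probability, because

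$$Q-Q_k\le N\epsilon^{n-k},\qquad Q_k\ge\epsilon^nr_{k+1}N_{k+1},\qquad N_{k+1}/N\to\mu_{k+1}(X)>0 .$$

So there is an $R\ge1$ with

$$\limsup_N\mathbb P(E,\ Q>R,\ p'>2\eta)\le(\kappa+3)\eta .\tag{10}$$

*Bounded $Q$.* Since $Q\ge N\epsilon^n$, the event $Q\le R$ is eventually empty if $N\epsilon^n\to\infty$. By (C4) we may therefore assume $U=\infty$ almost everywhere.

Let $Q'$ and $Z'_l$ be the sums $Q$ and $Z_l$ restricted to indices with $X_i\in\Gamma$. Lemma 2.6(a) gives $p'\le Q'$. For $L=L_t$ we have $Q'/Q=Z'_L/Z_L$ whenever $\Lambda\le L$. By (5), this fails with probability at most $t$. Moreover,

$$\frac{\mathbb E[Z'_L\mid X]}{z_L}=\frac{\sum_{i\le L}r_i\mu_i(X)\rho_i(X)}{\sum_{i\le L}r_i\mu_i(X)} .$$

Almost surely $L\to\infty$, and the denominator diverges. So this ratio tends to zero outside $\Gamma$. By (C3), $Z_L/z_L\to1$. As $t$ is arbitrary, $p'/Q\to0$ on $E$. For $Q\le R$ we have $\min(1,Q)\ge Q/R$. Together with (10), this proves (9).

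By Corollary 2.8 and Lemma 2.3, both $p'/p$ and $M/p$ now tend to zero on $E$. By Lemma 2.9, the variable $f^0(X)/p$ has conditional mean at least $a-2p'/p$ and conditional variance at most $M/p$. Hence $f^0(X)\ge ap/2>0$ on $E$, except with probability $o(1)$. Under (C2) we also have $h\to0$ and $p\to1$ on $E$. Then $f^1(X)\ge f^0(X)-h$ is positive as well.

*Proof of necessity.* In each case we exhibit an $m$ for which the machine fails. Below, $R\ge1$.

*Condition* (C1)*, both machines.* Take $m\equiv\frac12$. If $1\le N_n\le R$, then with conditional probability at least $4^{-R}$ all labels at $X|n$ are negative, and $f(X)=-1$. Apply Lemma 2.3(a). From now on we assume (C1).

*Condition* (C3)*, plain machine.* Suppose that $\mathbb P(Q\le RM)\not\to0$. A point in this event which is not new has $1\le N_n\le R$, so we may restrict to new $X$. Take $m\equiv\delta=1/(2\kappa R)$.

At most $R$ indices attain $\Lambda$. With conditional probability at least $4^{-R}$, they all have label $-1$. Their leaves then contribute at most $-M/\kappa$ to $f^0(X)$, by Lemma 2.6(b).

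Condition on this event and on $\mathcal F$. By Lemmas 2.6(a) and 2.9, the contribution of the other leaves has mean at most $\delta Q\le M/(2\kappa)$ and variance at most $MQ\le RM^2$. Cantelli's inequality gives $f^0(X)<0$ with conditional probability at least $1/(1+4\kappa^2R)$. So the machine is not consistent.

*Condition* (C4)*, plain machine.* Assume (C3). Suppose that $\gamma=\mu(U<\infty)>0$, and pass to a subsequence with $N\epsilon^n\le R$. If $U(X)<\infty$, then $N\mu_n(X)\le R\epsilon^{-n}\mu_n(X)\to0$, so $X$ is new except with probability $o(1)$.

Compute the weights with all occupied leaves decided, as for $m\equiv1$. We have $\min(1,Q)\ge N\epsilon^n/R$. By Corollary 2.8 there is thus a $c>0$ such that, for large $N$, a new $X$ has $p\ge cN\epsilon^n$ outside probability $\gamma/4$.

For new $X$, the weight of the leaves below $X|k$ is at most $\sum_{i:\,\ell(X,X_i)\ge k}\chi(X,X_i)$. Given $X$, this sum has expectation at most

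$$N\epsilon^n\sum_{i\ge k}\epsilon^{-i}\mu_i(X).$$

For a sufficiently large fixed $k$, these leaves therefore carry less than $p/2$ with probability at least $\gamma/3$, for all large $N$ in the subsequence. For some word $w$ of length $k$ and infinitely many $N$, this occurs together with $X\in w$ with probability at least $\gamma q^{-k}/3$.

Take $m=-1$ on $w$ and $m=1$ elsewhere. For $n\ge k$ there are no ties, so the weights are unchanged. On the event just found, $f^0(X)>0$, which is the wrong sign.

*Condition* (C2)*, machine with offset.* Suppose that $\mathbb P(Q\le R)\ge\gamma>0$ along a subsequence. By (C1), up to probability $o(1)$ the points in this event are new, and hence are not atoms of $\mu$. Fix $k$ so large that the non-atomic part of $\mu$ gives every word of length $k$ mass at most $\gamma/12$.

Let $\pi^*$ be the hitting distribution from $o$ of the set of all occupied leaves. It is independent of $X$, and at most three words $w$ of length $k$ have $\pi^*(w)>\frac14$. So for some $w$ and infinitely many $N$, the event

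$$X\in w,\qquad X\text{ new},\qquad Q\le R,\qquad\pi^*(w)\le\tfrac14$$

has probability at least $\gamma q^{-k}/2$.

Take $m=-\delta$ on $w$ and $m=1$ elsewhere, with $\delta=e^{-\kappa R}/(4R)$. All occupied leaves outside $w$ are decided and positive, so $\beta\ge\frac12$ on this event. Lemma 2.6(c) gives $\beta h\ge e^{-\kappa R}/2$. The conditional mean of $f^0(X)$ is at least $-\delta Q\ge-e^{-\kappa R}/4$, and its conditional variance is at most $M\to0$. By (6), $f^1(X)>0$ on the event except with probability $o(1)$. This is the wrong sign. □

**Example 2.11.** Let $\mu$ be uniform and $Nq^{-n}\to0$. Then (C1) holds, and Theorem 2.10 gives the following conditions for consistency.

| Base | Plain SVM | SVM with offset |
|---|---|---|
| $\epsilon<1/q$ | never | never |
| $\epsilon=1/q$ | always | $nNq^{-n}\to\infty$ |
| $\epsilon>1/q$ | $N\epsilon^n\to\infty$ | $N\epsilon^n\to\infty$ |

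## 3. Choosing the Baire Distance

The criterion is now applied to the two parameters of the Baire distance, first the base and then the permutation. Assumption (3) remains in force, and we write $b=\log(1/\epsilon)$.

### 3.1. Methodology

Let $\mu$ be non-atomic. For a word $w$, let $w^{(j)}$ be $w$ with its last $j$ letters removed. Put

$$W(w)=\sum_{j=0}^{|w|}\epsilon^j\frac{\mu(w^{(j)})}{\mu(w)},\qquad W_l=W(X|l),$$

$$I_k=-\log\mu_k(X),\qquad\tau_s=\min\{k:I_k>s\}.$$

Then $V_l=N\mu_l(X)W_l$. Almost surely, $\tau_s$ is finite and tends to infinity with $s$.

**Lemma 3.1.**

(a) *If $W_{\tau_s-1}\to\infty$ as $s\to\infty$, then* (C3) *holds.*

(b) *If $N\mu_n(X)<1$, then $V_{L_1}\le W_{\tau_s}/\epsilon$ for $s=\log N$.*

*Proof.* (a) For $s=\log(N/t)$ we have $L_t\le\tau_s-1$. The expression for $z_l$ in (4) does not involve $n$, so it is non-increasing for all $l\ge0$. Hence $V_{L_t}\ge V_{\tau_s-1}/\kappa\ge tW_{\tau_s-1}/\kappa$.

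(b) Here $L_1=\tau_s-1$, and $V_{\tau_s-1}\le V_{\tau_s}/\epsilon\le W_{\tau_s}/\epsilon$. □

### 3.2. Application to the Base

Let $\mu$ be stationary and ergodic with entropy rate $H>0$. Let $(\omega_i)_{i\in\mathbb Z}$ be its two-sided extension, $T$ the shift, and $\omega[l]=\omega_{1-l}\cdots\omega_0$. We use two classical results.

- The Shannon–McMillan–Breiman theorem [16]: almost surely $I_k/k\to H$. Applied to the reversed process, it gives $-\frac1l\log\mu(\omega[l])\to H$.
- Atkinson's theorem [17]: the Birkhoff sums $S_k$ of an integrable function of mean zero in an ergodic probability-preserving system satisfy $\liminf|S_k|=0$ almost surely.

For fixed $j$, stationarity shows that $\mu(\omega[j])\,\mu(\omega[l]^{(j)})/\mu(\omega[l])$ is a non-negative supermartingale in $l\ge j$ with initial value $1$. Hence

$$\mathbb P\left(\sup_{l\ge j}\frac{\mu(\omega[l]^{(j)})}{\mu(\omega[l])}>\frac R{\mu(\omega[j])}\right)\le\frac1R .\tag{11}$$

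In particular, $\phi^*=\sup_{l\ge1}\log\bigl(\mu(\omega[l]^{(1)})/\mu(\omega[l])\bigr)$ is integrable.

The next lemma transfers properties of the words $\omega[l]$ to the stopped word $X|\tau_s$.

**Lemma 3.2.** *For every $\eta>0$ there is a $J$ such that, for all large $s$ and all sets $\mathcal B$ of words,*

$$\mathbb P(X|\tau_s\in\mathcal B)\le\eta+J\,\mathbb E\bigl[(1+\phi^*)\mathbf 1\{\omega[l]\in\mathcal B\text{ for some }l\}\bigr].$$

*Proof.* Call a word of length greater than $J$ *regular* if deleting its first $J$ letters multiplies its measure by at least $e$. For $\omega_1\cdots\omega_l$, martingale convergence shows that the logarithm of this factor tends to $\sum_{i=0}^{J-1}\psi\circ T^i$ as $l\to\infty$. Here $\psi=-\log\mathbb P(\omega_1\mid\omega_2,\omega_3,\dots)$ has mean $H>0$. By the ergodic theorem, we can choose $J$ so that $X|\tau_s$ is regular with probability at least $1-\eta$ for all large $s$.

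The probability that $X|\tau_s$ is a regular word of $\mathcal B$ equals the sum of $\mu(w)$ over the regular $w\in\mathcal B$ with

$$-\log\mu(w^{(1)})\le s<-\log\mu(w).$$

By stationarity, this is the expected number of $l$ for which $\omega[l]$ is such a word. For these $l$, the non-decreasing sequence $-\log\mu(\omega[l])$ lies in $(s,s+\phi^*]$ and exceeds its value at $l-J$ by at least $1$. So there are at most $J(1+\phi^*)$ of them. □

The *excess entropy* of $\mu$ is $\sup_k(\mathbb EI_k-kH)$, see [18]. It is finite for independent letters, and for finite-state Markov and hidden Markov sources.

**Lemma 3.3.**

(a) *If $b>H$, then $W_{\tau_s}$ is bounded in probability as $s\to\infty$.*

(b) *If $b=H$, then $W_{\tau_s-1}\to\infty$.*

(c) *If $b=H$ and the excess entropy is finite, then $U=\infty$ almost everywhere.*

*Proof.* (a) Apply (11) with $R=j^2$ and the Borel–Cantelli lemma. Almost surely, the supremum in (11) is finite for every $j$, and is at most $e^{jH+o(j)}$. Hence $\sup_lW(\omega[l])<\infty$. Apply Lemma 3.2 to $\mathcal B=\{w:W(w)>R\}$, and let $R\to\infty$.

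(b) The function $\phi=-\log\mathbb P(\omega_1\mid\omega_0,\omega_{-1},\dots)$ has mean $H$. Martingale convergence in each term of $W$, followed by Atkinson's theorem for $T^{-1}$, gives almost surely

$$\liminf_lW(\omega[l])\ge\sum_{j\ge0}\exp\Bigl(\sum_{i=1}^j(\phi\circ T^{-i}-H)\Bigr)=\infty .$$

By stationarity, the same holds for $W(\omega[l]^{(1)})$. Apply Lemma 3.2 to $\mathcal B=\{w:|w|\ge l_0,\ W(w^{(1)})\le R\}$, and let $l_0\to\infty$.

(c) Take $X=\omega_1\omega_2\cdots$ and put $\Phi_k=\sum_{i=0}^{k-1}\phi\circ T^i$. The likelihood ratio $e^{\Phi_k-I_k}$ is a non-negative supermartingale of mean at most $1$, so it converges almost surely. Moreover, $\mathbb E(I_k-\Phi_k)_+\le\mathbb EI_k-kH+1$ is bounded. By Fatou's lemma, the limit is positive. Atkinson's theorem now shows that the terms $\epsilon^{-k}\mu_k(X)=e^{\Phi_k-I_k}e^{kH-\Phi_k}$ do not tend to zero. □

**Theorem 3.4.** *Let $\mu$ be stationary and ergodic with entropy rate $H>0$, and assume* (3).

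1. *If $\epsilon<e^{-H}$, each machine is consistent if and only if $N\mu_n(X)\to\infty$.*
2. *If $\epsilon>e^{-H}$, each machine is consistent if and only if* (C1) *holds and $N\epsilon^n\to\infty$.*
3. *If $\epsilon=e^{-H}$, the plain SVM is consistent if and only if* (C1) *and* (C4) *hold. If the excess entropy is finite,* (C1) *alone is necessary and sufficient.*

*Proof.* In the first two cases, the stated conditions imply (C1) and (C2), since $V_n\ge\max(N\mu_n(X),N\epsilon^n)$. Conversely, consistency of either machine implies (C1), (C3) and (C4).

In the first case, (C3) together with Lemmas 3.1(b) and 3.3(a) forces $\mathbb P(N\mu_n(X)<1)\to0$. With (C1), this gives $N\mu_n(X)\to\infty$.

In the second case, the Shannon–McMillan–Breiman theorem gives $U<\infty$ almost everywhere. So (C4) means $N\epsilon^n\to\infty$.

In the third case, (C3) holds by Lemmas 3.1(a) and 3.3(b). The last assertion follows from Lemma 3.3(c). □

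**Corollary 3.5.** *In the setting of Theorem 3.4, the following hold.*

(a) *Let $(\log N)/n\to\theta\in[0,\infty]$ with $\theta\notin\{b,H\}$. The SVM with offset is consistent if and only if $\theta>\min(b,H)$. The same holds for the plain SVM if $b\ne H$. If $b=H$ and the excess entropy is finite, the plain SVM is consistent for every such $\theta$, including $\theta=0$.*

(b) *Let the letters be independent and identically distributed, and not uniform on their support. Then $e^{-H}$ is the unique base for which the plain SVM is consistent for every sequence $n(N)\to\infty$.*

*Proof.* (a) Almost surely, $\frac1n\log(N\mu_n(X))\to\theta-H$ and $\frac1n\log V_n\to\theta-\min(b,H)$. Apply Theorems 2.10 and 3.4.

(b) The variable $I_n$ obeys a non-degenerate central limit theorem. Hence $\sup_a\mathbb P(|I_n-a|\le R)\to0$ for every $R$, and (C1) always holds. Every other base fails for $n=N$, by (a). □

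**Remark 3.6.** The hypothesis on the excess entropy cannot simply be dropped. Take the product of a fair coin sequence with two independent Sturmian sequences of rotation numbers $\sqrt2-1$ and $\sqrt3-1$. This source is ergodic, with $H=\log2$. Both numbers are badly approximable, so $\mu_k=O(2^{-k}k^{-2})$. Thus $U<\infty$ at $\epsilon=\frac12$, and no base is consistent when $n/\log N\to\infty$.

### 3.3. Application to the Permutation

When the channels have different entropies, their order determines the rate at which information accumulates. This leads to an analogue of Riemann's rearrangement theorem.

**Theorem 3.7.** *Let the channels be independent, with all letter probabilities at least some $\alpha>0$. Let $H_i$ be the entropy of channel $i$, and put $H_-=\liminf H_i$ and $H_+=\limsup H_i$. Assume* (3) *and $n/\log N\to\infty$. For a permutation $\sigma$ of $\mathbb N$, consider the plain SVM on the channels $\sigma(1),\dots,\sigma(n)$.*

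1. *If $H_-<b<H_+$, there are permutations with*
$$\sup_k\Bigl|\sum_{i\le k}H_{\sigma(i)}-kb\Bigr|<\infty,\tag{12}$$
*and each of them makes the machine consistent.*
2. *If $b<H_-$ or $b>H_+$, no permutation makes it consistent.*

*Proof.* In any order, the increments $\xi_k=I_k-I_{k-1}$ are independent with means $H_{\sigma(k)}$. They lie in $[c_0,c_1]$, where $c_0=-\log(1-\alpha)$ and $c_1=-\log\alpha$. Thus $N\mu_n\to0$ uniformly, so (C1) holds. Also $N\epsilon^n\to0$, and

$$W_l=\sum_{j=0}^l\exp(\xi_l+\dots+\xi_{l-j+1}-jb).\tag{13}$$

*Part 1.* Construct $\sigma$ as follows. If the current sum of the $H_{\sigma(i)}-b$ is non-positive, append the first unused channel with entropy at least $b$. Otherwise append the first unused channel with entropy below $b$. The deviations from $b$ have a divergent sum in both classes. So every channel is used, and (12) holds.

Now assume (12). Since $b<\log q$, every sufficiently long block of consecutive channels contains one of entropy at most $(b+\log q)/2$. By compactness, the variance of $\xi_k$ for such a channel is bounded below by a positive constant. So the variance of a long block sum is comparable to its length, uniformly in its position.

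The central limit theorem gives $\mathbb P(I_k\le kb)\to\frac12$. The tail event $U=\infty$ therefore has positive probability, and hence probability one. This is (C4).

For (C3), fix $R$. For $l\ge J$, let $F_l$ be the event that the terms of (13) with $j\le J$ are all at most $R$. It depends only on $\xi_{l-J+1},\dots,\xi_l$. By (12), it forces their centred backward partial sums to stay below $\log R+O(1)$. The invariance principle for triangular arrays of bounded independent variables gives

$$\eta_J:=\sup_{l\ge J}\mathbb P(F_l)\to0\qquad(J\to\infty).$$

By Chebyshev's inequality, for large $s$ we have $|\tau_s-1-s/b|\le a\sqrt s$ outside probability $O(a^{-2})$. Let $l$ be in this range, and condition on $\xi_{l-J+1},\dots,\xi_l$. The event $\tau_s-1=l$ then confines $I_{l-J}$ to an interval of length $c_1$. By the Berry–Esseen theorem, this has probability $O(s^{-1/2})$ for large $s$, with a constant independent of $a$ and $J$. Summing over $l$ gives

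$$\limsup_{s\to\infty}\mathbb P(W_{\tau_s-1}\le R)=O(a^{-2}+a\eta_J).$$

Let $J\to\infty$ and then $a\to\infty$. Lemma 3.1(a) gives (C3), and Theorem 2.10 applies.

*Part 2.* If $b<H_-$, the strong law of large numbers gives $U<\infty$ almost surely, so (C4) fails.

Let $b>H_+$. The exponents in (13) have means at most $c-\delta j$, with constants $c$ and $\delta>0$ independent of $l$. Hoeffding's inequality and a union bound over $j$ give an $R$ such that $\mathbb P(W_l\le R)\ge\frac12$ for all $l$.

Put $s_i=\log\lceil e^{c_0i/2}\rceil$. For large $i$, consecutive $s_i$ differ by less than $c_0$. Since $\tau_s=l$ exactly for $s\in[I_{l-1},I_l)$, every $l$ beyond a fixed $l_0$ equals $\tau_{s_i}$ for some $i\le2c_1l/c_0$. Hence, for every $l_1>l_0$,

$$\sum_{i\le2c_1l_1/c_0}\mathbb P(W_{\tau_{s_i}}\le R)\ge\frac{l_1-l_0}2 .$$

The summands therefore do not tend to zero. By Lemma 3.1(b), applied to the sample sizes $N=e^{s_i}$, condition (C3) fails. □

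## 4. Conclusion

For a fixed base and order of channels, and under assumption (3), consistency of the Baire-distance SVM is decided by the measures of the prefixes of a random data point. Although all bases define the same dendrogram, they are statistically very different. For stationary ergodic data of positive entropy rate, a small base works only when test words recur many times in the sample. With finite excess entropy, the plain machine at the base $e^{-H}$ is consistent with far more channels than $\log N$. For the independent channels of Theorem 3.7, the same effect is obtained by balancing the entropies.

The results do not give rates of convergence, and Theorem 3.7 leaves the endpoints $b=H_\pm$ open. The closed form of Lemma 2.4 also applies to a permutation computed from the sample, such as that of [2]. Consistency for such permutations, and for sums of kernels over several bit depths, remains to be studied.
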